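# Order-Optimal Hotspot Deployment for Delayed Data Offloading at Critical Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed offloading moves traffic from the cellular network to Wi-Fi at the price of queueing delay. Queueing analyses usually compute this price for a prescribed model of Wi-Fi availability. In this paper, we find how small it can be when the hotspots may form any stationary pattern in the plane. The user moves at constant speed and picks a new uniform direction at Poisson times. On average, the user meets at most $f$ hotspots per second, which amounts to $m\ge1$ per straight run. Traffic arrives at a constant rate that matches the mean Wi-Fi capacity and does not exceed the cellular rate. For small $\varepsilon$, we prove that the least mean delay at offloading efficiency $1-\varepsilon$, over all deployments and all strategies, has order

$$\frac1f\left(\log\frac1\varepsilon+\frac{e^{-\Theta(\varepsilon m)}}{\varepsilon}\right),$$

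with constants that depend only on the fraction of the plane covered by Wi-Fi. The lower bound holds even for terminals that know the future. A square lattice attains this order with a simple rule that needs neither a map nor concurrent transmission. A Poisson deployment always needs a delay of order at least $1/(f\varepsilon)$.

## I. Introduction

A mobile user in a city is inside Wi-Fi coverage only part of the time. A terminal that holds its data until the next hotspot saves cellular bandwidth, but the data are delivered later. The basic question of delayed offloading is how much delay must be paid for a given offloading efficiency.

This tradeoff has been measured on traces [3] and computed in queueing models with on-off Wi-Fi [1], [2], [4]. Zhou, Ye and Lee [1] asked which factors can change it. They considered terminals that use one interface at a time. They described the environment by a Markov channel with Wi-Fi available ratio $R$ and mobility $f$, the number of on-off cycles per second. If Wi-Fi serves $\mu$ files per second, the load is $1-\varepsilon$, and all files wait for Wi-Fi, their formula for the mean delay reads

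$$D=\frac1{\varepsilon R\mu}+\frac{(1-R)^2}{\varepsilon f}.\tag{1}$$

The first term comes from the randomness of the traffic and the second from the channel. Spatial studies of moving users [5] and of queues among moving interferers [6] assume Poisson locations. Placement algorithms such as [7] bound the gaps between contacts on a given road network. These works do not tell whether the term $1/(\varepsilon f)$ in (1) is unavoidable or is caused by placing the hotspots at random. On a single road, equal spacing removes it. In the plane, one deployment has to serve all directions at once.

In this paper, we settle this question up to constants, for isotropic users near the critical load. The answer depends on a second mobility parameter that the Markov channel does not contain: the number $m$ of hotspots met between two turns.

- If $1\le m\le1/\varepsilon$, no deployment and no strategy improves on the order $1/(\varepsilon f)$ at efficiency $1-\varepsilon$.
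- If $m$ exceeds a constant times $\varepsilon^{-1}\log(1/\varepsilon)$, a lattice reduces the delay of constant-rate traffic to order $f^{-1}\log(1/\varepsilon)$. Nothing does better.

Theorem 1 also covers the whole transition between these regimes.

The closest mathematical work concerns irregularities of distribution [10]. Kolountzakis [8] showed by an $L^2$ argument that every two-coloring of a checkerboard has segments of arbitrarily large length $t$ with color imbalance at least of order $\sqrt t$. Iosevich and Kolountzakis [9] observed that this method breaks down for $L^p$ averages with $p<2$, where ordered colorings can do much better. The heavy tail caused by nearly rational directions in a lattice is familiar from the periodic Lorentz gas [11]. A queue responds to the $L^1$ imbalance. Our main technical result is an $L^1$ lower bound of the right order, both for segments and for randomly turning paths.

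Section II describes the model and states the theorem. Section III bounds the Wi-Fi service deficit and converts the bounds into mean delay and offloading efficiency. Section IV discusses mobility, random deployments and random traffic. Section V concludes.

## II. Delayed Offloading in a Planar Deployment

### A. Deployment and Mobility

A *deployment* is a jointly measurable random field $\xi:\mathbb R^2\to\{0,1\}$ whose law is invariant under translations. Wi-Fi is available at $z$ when $\xi(z)=1$. We assume no independence, isotropy or cell shape. For example, any fixed city map, repeated periodically and shifted uniformly, is a deployment.

The user starts at the origin and moves at speed $v$, independently of $\xi$. The initial direction is uniform. A new independent uniform direction is drawn at each epoch of a Poisson process of rate $\gamma\ge0$. Let $Z_t$ be the position at time $t$.

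Let $e_\theta$ be a uniform unit vector independent of $\xi$. We call $\xi$ an *$(R,f)$-deployment* if $P\{\xi(0)=1\}=R$ and

$$P\{\xi(0)=1,\ \xi(vte_\theta)=0\}\le ft\qquad\text{for all }t>0.\tag{2}$$

Condition (2) holds whenever a user on a straight line loses Wi-Fi at most $f$ times per second on average, because the event in (2) requires a loss during $[0,t]$. Thus $R$ and $f$ play the same roles as in [1]. We put $m=f/\gamma$, so that $m=\infty$ describes a user who never turns.

The *square lattice* is the union of discs of radius $r$ centered on a uniformly shifted copy of $d\mathbb Z^2$. We choose $r/d$ so that the covered fraction is $R$, and then choose the scale so that $2rv/d^2=f$. A user on a line leaves individual discs at rate $2rv/d^2$, so this is an $(R,f)$-deployment.

### B. Delayed Offloading Procedure

Let $A_t$ be the amount of data that arrives in $[0,t]$. It is independent of $(\xi,Z)$ and has mean $\lambda t$. The traffic has *constant rate* if $A_t=\lambda t$. The cellular and Wi-Fi transmission rates are $\mu_1$ and $\mu_2$.

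A *strategy* chooses a cellular rate $u_1(t)\ge0$ and a Wi-Fi rate $0\le u_2(t)\le\mu_2\xi(Z_t)$ such that the backlog

$$Q_t=A_t-\int_0^t\big(u_1(t')+u_2(t')\big)\,dt'$$

stays nonnegative. Its mean delay $D$, averaged over data, and its offloading efficiency $\eta$ are defined by

$$D=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^tE[Q_{t'}]\,dt',\qquad 1-\eta=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^tE[u_1(t')]\,dt'.\tag{3}$$

In the lower bounds, a strategy may know the map, the future route and the future traffic. It may also use both interfaces together and exceed $\mu_1$.

The upper bound uses the *proportional strategy* with parameter $\tau$. Inside coverage, the terminal sends through Wi-Fi as fast as it can. Outside coverage, it sends through the cellular network at rate $Q_t/\tau$. This is a fluid version of the exponential deadlines of [4], with the timers running only during outages. It uses one interface at a time and no information about the future.

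### C. The Optimal Tradeoff

For $b>0$, define

$$\Psi_b(\varepsilon,m)=\log\frac1\varepsilon+\frac{e^{-b\varepsilon m}}{\varepsilon},$$

where the second term is zero if $m=\infty$.

**Theorem 1.** *For each $R\in(0,1)$ there are positive constants $c$, $C$ and $\varepsilon_0$, depending only on $R$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $1\le m\le\infty$ and $(1-\varepsilon)R\mu_2\le\lambda\le R\mu_2$.*

*(a) In every $(R,f)$-deployment, every strategy with $\eta\ge1-\varepsilon$ has*

$$D\ge\frac cf\,\Psi_C(\varepsilon,m).$$

*(b) Suppose that the traffic has constant rate and $\mu_1\ge\lambda$. On the square lattice, the proportional strategy with a suitable $\tau$ satisfies $u_1\le\mu_1$, $\eta\ge1-\varepsilon$ and*

$$D\le\frac Cf\,\Psi_c(\varepsilon,m).$$

## III. Analysis of Mean Delay and Offloading Efficiency

From now on, $c$ and $C$ are positive constants that depend only on $R$ and may change from line to line. We choose the units of time, length and data so that

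$$f=R(1-R)/4,\qquad v=1,\qquad\mu_2=1.$$

Returning to the original units produces the factor $1/f$ in Theorem 1. The assumption $m\ge1$ gives $\gamma\le1/16$.

Put $x=R-\xi$, so that $|x|\le1$. The *service deficit* is

$$X_t=\int_0^tx(Z_u)\,du.$$

It has mean zero and stationary increments. By (2),

$$E[x(0)x(te_\theta)]\ge R(1-R)(1-t/4).\tag{4}$$

### A. Embedded Points

Fix $0<s\le1/16$, and let $T$ be an independent exponential time of rate $s$. We observe the route at its turning points and at time $T$. Set

$$\ell=\frac1{\gamma+s}\ge8,\qquad n=\frac{\gamma+s}{s}=\frac1{s\ell}\ge1.$$

The route up to $T$ consists of $N$ straight runs, where $N$ is geometric on $\{1,2,\dots\}$ with mean $n$. The displacements $U_1,U_2,\dots$ are i.i.d. and independent of $N$. Each has a uniform direction and an independent exponential length of mean $\ell$, so its density is

$$p(z)=\frac{e^{-|z|/\ell}}{2\pi\ell|z|}.$$

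Let $z_0=0$ and $z_i=U_1+\dots+U_i$. Let $Y(z,z')=Y(z',z)$ be the integral of $x$, with respect to length, over the segment from $z$ to $z'$. Then

$$X_T=\sum_{i=1}^NY(z_{i-1},z_i).$$

We measure deficits with the even convex function $\phi_a(y)=\sqrt{a^2+y^2}-a$. Writing it as $y^2/(\sqrt{a^2+y^2}+a)$ shows that $a\phi_a(y)$ increases with $a$ and that $\phi_a(2y)\le4\phi_a(y)$. The same formula and convexity give

$$\tfrac13\min\Big(\frac{y^2}a,|y|\Big)\le\phi_a(y)\le\min\Big(\frac{y^2}a,|y|\Big),\qquad\phi_a(y+y')\le2\phi_a(y)+2\phi_a(y').\tag{5}$$

### B. Deficit of a Single Run

We begin with a deterministic inequality. Let $B$ be the disc of radius $2\ell$ about the origin. Put $\chi(z)=(1-|z|/\ell)^+$ and $F=\chi x$, and define

$$I_a=\int_B\int_B\frac{\phi_a(Y(z,z'))}{|z-z'|}\,dz\,dz',$$

$$S(\sigma)=\frac1{2\pi}\int_{\mathbb R^2}\int_0^{2\pi}\int_0^\infty F(z)F(z+te_\theta)e^{-\sigma t}\,dt\,d\theta\,dz.$$

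As in the $L^2$ method of [8], [10], we apply Plancherel's theorem and average over directions. The average of $(\sigma-ik\cdot e_\theta)^{-1}$ is $(\sigma^2+|k|^2)^{-1/2}$, so

$$S(\sigma)=\frac1{(2\pi)^2}\int\frac{|\hat F(k)|^2}{\sqrt{\sigma^2+|k|^2}}\,dk.\tag{6}$$

Thus $S$ is nonnegative and nonincreasing, and $S(1)\le\|\chi\|_2^2$. The next lemma shows that the contributions of all length scales between $a$ and $\ell$ add up.

**Lemma 1.** *For every Borel function $x:\mathbb R^2\to[-1,1]$ and every $a\ge1$,*

$$I_a\ge c\,\ell\,S(1)\log(1+\ell/a).$$

*Proof.* Suppose first that $a\le\ell/2$. Parametrize an oriented line $L$ by $t\mapsto\rho e_\theta^\perp+te_\theta$, and write $dL=d\theta\,d\rho$. Polar coordinates give $dz\,dz'/|z-z'|=dL\,dt\,dt'$ on $\{t<t'\}$. From here on, we integrate only over the lines with $|\rho|<\ell$, since $F$ vanishes on all others.

Such a line meets $B$ in an interval $J$ of length between $2\ell$ and $4\ell$. Let $H$ be the primitive of $x$ along $J$ that has mean zero on $J$. Then $|H|\le4\ell$. Jensen's inequality gives

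$$I_a\ge\frac12\int dL\int_J\int_J\phi_a\big(H(t')-H(t)\big)\,dt\,dt'\ge\ell\int dL\int_J\phi_a(H)\,dt.\tag{7}$$

For a function $g$ on the line, put

$$q_\sigma(g)=\iint_{t<t'}g(t)g(t')e^{-\sigma(t'-t)}\,dt\,dt'=\frac1{2\pi}\int\frac{\sigma|\hat g(\omega)|^2}{\sigma^2+\omega^2}\,d\omega.$$

Then $2\pi S(\sigma)=\int q_\sigma(F|_L)\,dL$. The quadratic form $q_\sigma$ is nonnegative, and $q_\sigma(g)\le\|g\|_2^2/\sigma$.

Let $G=\chi H$ on $L$. It has compact support, $|G|\le|H|$ and $|G'|\le5$. Since $F|_L=G'-\chi'H$,

$$q_\sigma(F|_L)\le2q_\sigma(G')+2q_\sigma(\chi'H).\tag{8}$$

We integrate both terms against $d\sigma/\sigma$ over $[1/\ell,1/a]$.

For the first term, Plancherel's theorem gives

$$q_\sigma(G')=\frac{\sigma^2}2\int_0^\infty e^{-\sigma u}\,\|G(\cdot+u)-G\|_2^2\,du.$$

The increment $|G(t+u)-G(t)|$ is at most $5u$ and at most $2\max(|G(t)|,|G(t+u)|)$. Therefore

$$\|G(\cdot+u)-G\|_2^2\le50\int_J\min(u,|H|)^2\,dt.$$

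We also have $\int_0^{1/a}\sigma e^{-\sigma u}\,d\sigma\le\max(u,a)^{-2}$ and, by (5),

$$\int_0^\infty\frac{\min(u,|H|)^2}{\max(u,a)^2}\,du\le2\min\Big(|H|,\frac{H^2}a\Big)\le6\phi_a(H).$$

It follows that

$$\int_{1/\ell}^{1/a}q_\sigma(G')\,\frac{d\sigma}\sigma\le150\int_J\phi_a(H)\,dt.$$

For the second term, the bounds $|\chi'|\le1/\ell$, $|H|\le4\ell$ and $a\le\ell$ give

$$\int_{1/\ell}^{1/a}q_\sigma(\chi'H)\,\frac{d\sigma}\sigma\le\int_J\frac{H^2}\ell\,dt\le12\int_J\phi_a(H)\,dt.$$

Now integrate (8) over the lines. By (7) and the monotonicity of $S$,

$$S(1)\log\frac\ell a\le\int_{1/\ell}^{1/a}S(\sigma)\,\frac{d\sigma}\sigma\le\frac{CI_a}\ell.$$

This proves the claim, because $\log(1+y)\le2\log y$ for $y\ge2$.

If $a>\ell/2$, the monotonicity of $a\phi_a$ gives $I_a\ge(\ell/2a)I_{\ell/2}\ge c\,\ell S(1)\,\ell/a$. We conclude with $\ell/a\ge\log(1+\ell/a)$. ∎

We return to a random deployment. Let $I_a(z)$ and $\kappa(z)$ be the values of $I_a$ and $S(1)/\|\chi\|_2^2$ for the shifted field $x(z+\cdot)$. Put $p_0=R(1-R)/4$, and call $z$ *good* if $\kappa(z)\ge p_0$.

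**Lemma 2.** *In an $(R,f)$-deployment, each point is good with probability at least $p_0$. At a good point, $I_a(z)\ge c\ell^3\log(1+\ell/a)$ for all $a\ge1$.*

*Proof.* We have $\|\chi\|_2^2=\pi\ell^2/6$, so the second statement follows from Lemma 1.

The overlap $K(t)=\|\chi\|_2^{-2}\int\chi(z)\chi(z+te_\theta)\,dz$ lies in $[0,1]$ and does not depend on $\theta$. Each directional derivative of $\chi$ has squared $L^2$ norm $\pi/2$. Hence

$$1-K(t)=\frac{\|\chi(\cdot+te_\theta)-\chi\|_2^2}{2\|\chi\|_2^2}\le\frac{3t^2}{2\ell^2}.$$

Together with (4), this gives

$$E[\kappa(z)]\ge R(1-R)\int_0^\infty e^{-t}\Big(1-\frac{3t^2}{2\ell^2}-\frac t4\Big)dt\ge2p_0.$$

Since $0\le\kappa\le1$, we get $P\{\kappa(z)\ge p_0\}\ge p_0$. ∎

### C. Deficit in an Arbitrary Deployment

A deployment might try to repay the deficit of one run during later runs. The next proposition limits this cancellation. It uses the fact that a segment has the same deficit in both directions, an idea related to the forward-backward martingale decomposition of Lyons and Zheng [12].

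**Proposition 1.** *In every $(R,f)$-deployment, if $a\ge\max(1,E|X_T|)$, then*

$$n\log(1+\ell/a)\le Ca.$$

*Proof.* Suppose first that $n<2$, so that $P\{N=1\}>1/2$. For $z,z'\in B$ we have $p(z'-z)\ge c/(\ell|z-z'|)$. By stationarity and Lemma 2,

$$a\ge\tfrac12E\big[\phi_a(Y(0,U_1))\big]=\frac1{2|B|}E\int_B\int_{\mathbb R^2}p(z'-z)\phi_a(Y(z,z'))\,dz'\,dz\ge\frac c{\ell^3}E[I_a(0)]\ge c\log(1+\ell/a).$$

This proves the claim in that case.

Now let $n\ge2$ and $\beta=1-1/n\ge1/2$. Let $\mathcal F_i$ be generated by $\xi$ and by the variables $U_j$ and $1_{\{N\ge j\}}$ with $j\le i$. For $i\ge1$, the martingale $M_i=E[X_T\mid\mathcal F_i]$ equals

$$M_i=\sum_{j\le\min(i,N)}Y(z_{j-1},z_j)+1_{\{N\ge i\}}h(z_i),$$

where

$$h(z)=\sum_{j\ge1}\beta^jE\big[Y(z+z_{j-1},z+z_j)\mid\xi\big].$$

The series converges because $|Y(z,z')|\le|z-z'|$. On $\{N\ge i+2\}$ we have $M_{i+2}-M_{i+1}=\Delta(z_{i+1},z_{i+2})$, where

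$$\Delta(z,z')=Y(z,z')+h(z')-h(z).$$

The function $h$ cancels in $\Delta(z,z')+\Delta(z',z)=2Y(z,z')$. So, for any $b>0$, convexity gives

$$\phi_b(\Delta(z,z'))+\phi_b(\Delta(z',z))\ge2\phi_b(Y(z,z')).\tag{9}$$

Take $b=2ea/p_0$, and consider the $\mathcal F_i$-measurable event

$$\Gamma_i=\{N\ge i,\ z_i\text{ is good},\ |M_i|\le b\}.$$

For $1\le i\le n$, we have $P\{N\ge i\}=\beta^{i-1}\ge1/e$. Markov's inequality gives $P\{|M_i|>b\}\le a/b$. The route is independent of $\xi$, so Lemma 2 yields

$$P(\Gamma_i)\ge p_0/e-a/b=p_0/(2e).$$

Given $\mathcal F_i$, the density of $(z_{i+1},z_{i+2})$ at $(z,z')\in(z_i+B)^2$ is at least $c\ell^{-3}/|z-z'|$. This lower bound is symmetric in $z$ and $z'$. By (9) and Lemma 2, on $\Gamma_i$,

$$E\big[\phi_b(M_{i+2}-M_{i+1})\mid\mathcal F_i\big]\ge c\beta^2\ell^{-3}I_b(z_i)\ge c\log(1+\ell/b).\tag{10}$$

Conditional Jensen gives $E[\phi_b(M_{i+1}-M_i)\mid\mathcal F_i]\le E[\phi_b(M_{i+2}-M_i)\mid\mathcal F_i]$. By (5), the left side of (10) is therefore at most $4E[\phi_b(M_{i+2}-M_i)\mid\mathcal F_i]$.

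Next, $\phi_b''(y)=b^2(b^2+y^2)^{-3/2}$. If $|y|\le b$, then $\phi_b''(y+w)\ge3^{-3/2}\phi_b''(w)$ for all $w$. Integrating twice gives

$$\phi_b(y+w)-\phi_b(y)-\phi_b'(y)w\ge3^{-3/2}\phi_b(w).$$

For other values of $y$, the left side is still nonnegative. Substitute $y=M_i$ and $w=M_{i+2}-M_i$. The linear term has mean zero, so for $1\le i\le n$,

$$E[\phi_b(M_{i+2})]-E[\phi_b(M_i)]\ge cP(\Gamma_i)\log(1+\ell/b)\ge c\log(1+\ell/b).$$

Sum over the odd $i\le n$, of which there are at least $n/4$. The sum telescopes, and $0\le E[\phi_b(M_j)]\le E|M_j|\le a$ for every $j$. Hence $n\log(1+\ell/b)\le Ca$. Finally, concavity gives $\log(1+\ell/b)\ge(a/b)\log(1+\ell/a)$, and $a/b$ depends only on $R$. ∎

### D. Deficit in the Square Lattice

The lattice matches Proposition 1 at every time scale.

**Proposition 2.** *On the square lattice, for every $a\ge1$,*

$$E\sup_{t\le T}|X_t|\le C\big[a+n\log(1+\ell/a)\big].$$

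*Proof.* In our units, $r$ and $d$ depend only on $R$. We condition on the shift of the lattice. The function $x$ is periodic with mean zero. Let $\hat x_k$ be its Fourier coefficients, indexed by the nonzero $k\in(2\pi/d)\mathbb Z^2$.

On the torus, the boundary of the covered set consists of finitely many circular arcs. The Fourier transform of a smooth density on a circular arc is $O(|k|^{-1/2})$ by van der Corput's lemma [15, Ch. VIII]. The divergence theorem therefore gives $|\hat x_k|\le C|k|^{-3/2}$.

We twice integrate the Fourier series along segments below. Both steps are justified by mollifying $x$ and passing to the limit. Mollification does not increase $|\hat x_k|$, and a segment meets the boundary arcs in finitely many points.

*One run.* The integral of $x$ over any segment of direction $\theta$ has absolute value at most $\sum_k2|\hat x_k|/|k\cdot e_\theta|$. This is at most

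$$\Omega(\theta)=\sum_k\alpha_kV_k,\qquad\alpha_k=C|k|^{-5/2},\qquad V_k=\frac{|k|}{|k\cdot e_\theta|}.$$

For uniform $\theta$, we have $P\{V_k>t\}\le1/t$. We add these tails by the argument of Stein and Weiss [13]. Let $\alpha=\sum_k\alpha_k<\infty$, and split the terms into three groups.

- The terms with $V_k\le t/(2\alpha)$ sum to at most $t/2$.
- A term with $V_k>t/\alpha_k$ exists with probability at most $\alpha/t$.
- The remaining terms have total mean at most $\sum_k\alpha_k\big(1+\log(2\alpha/\alpha_k)\big)\le C$.

Markov's inequality now gives $P\{\Omega>t\}\le C/t$.

Let $\theta_i$ be the direction of run $i$, and put $\Omega_i=\min(\Omega(\theta_i),|U_i|)$. This bounds the absolute deficit of every part of that run. Length and direction are independent, so $P\{\Omega_i>t\}\le Ce^{-t/\ell}/t$. Since $\phi_a'(t)\le2t/(a+t)$,

$$E[\phi_a(\Omega_i)]\le C\int_0^\infty\frac{e^{-t/\ell}}{a+t}\,dt=CE\Big[\log\Big(1+\frac{|U_i|}a\Big)\Big]\le C\log(1+\ell/a).\tag{11}$$

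*Many runs.* Put $\sigma=1/\ell$ and

$$g(z)=\sum_k\frac{\hat x_ke^{ik\cdot z}}{\sqrt{\sigma^2+|k|^2}-\sigma}.$$

The denominators are at least $c|k|$, because $\sigma\le1/8$ and $|k|\ge2\pi/d$. Hence $|g|\le C$. Since $E[e^{ik\cdot U_1}]=\sigma/\sqrt{\sigma^2+|k|^2}$,

$$g(z)-E[g(z+U_1)]=\sum_k\frac{\hat x_ke^{ik\cdot z}}{\sqrt{\sigma^2+|k|^2}}=E[Y(z,z+U_1)].$$

Thus $W_j=\sum_{i\le j}Y(z_{i-1},z_i)+g(z_j)-g(0)$ is a martingale, and $|W_i-W_{i-1}|\le\Omega_i+C$. Moreover,

$$\sup_{t\le T}|X_t|\le\max_{j\le N}|W_j|+C+\max_{i\le N}\Omega_i.$$

Davis's inequality [14] states that a martingale started at zero satisfies

$$E\max_{j\le N}|W_j|\le CE\Big(\sum_{i\le N}(W_i-W_{i-1})^2\Big)^{1/2}$$

for each fixed $N$, with an absolute constant. Applying it conditionally on $N$, we obtain

$$E\sup_{t\le T}|X_t|\le CE\Big(\sum_{i\le N}(1+\Omega_i)^2\Big)^{1/2}.$$

For nonnegative numbers $y_i$, separate the terms with $y_i\le a$ from the others and use $\sqrt y\le a+y/a$. By (5), this gives $(\sum y_i^2)^{1/2}\le a+3\sum\phi_a(y_i)$. Hence the last expectation is at most

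$$a+6n\big(\phi_a(1)+E[\phi_a(\Omega_1)]\big).$$

The result follows from (11) and $\phi_a(1)\le1/a\le2\log(1+\ell/a)$. ∎

### E. Mean Delay and Offloading Efficiency

Two lemmas connect the deficit with the queue.

**Lemma 3.** *If $(1-\varepsilon)R\le\lambda\le R$, then every strategy with $\eta\ge1-\varepsilon$ satisfies $E|X_t|\le2D+4\varepsilon t$ for all $t$.*

*Proof.* The data that arrive in $(u,u+t]$ and exceed the Wi-Fi capacity of this interval either leave through the cellular network or remain in the buffer. Thus

$$Q_{u+t}+\int_u^{u+t}u_1(t')\,dt'\ge\Big(A_{u+t}-A_u-\int_u^{u+t}\xi(Z_{t'})\,dt'\Big)^+.\tag{12}$$

Apply Jensen's inequality to the traffic. Since $E[X_t]=0$, the mean of the right side is at least

$$E\big(X_t-(R-\lambda)t\big)^+\ge\tfrac12E|X_t|-\varepsilon t.$$

By (3), the long-run average over $u$ of the mean of the left side is at most $\lambda D+\lambda\varepsilon t$. Since $\lambda\le1$, the lemma follows. ∎

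**Lemma 4.** *Let $0\le\delta\le(1-R)/2$. Suppose that the traffic is a fluid whose rate never exceeds some $\bar\lambda\le R+\delta$. In any deployment with available ratio $R$, the proportional strategy with $\tau=(1-R)/(2s)$ satisfies $u_1\le\bar\lambda$, $1-\eta\le D/\tau$ and*

$$E[Q_t]\le2E\sup_{u\le T}|X_u|+\delta/s.$$

*Proof.* The backlog cannot grow inside coverage, and $Q'\le\bar\lambda-Q/\tau$ outside. So $Q\le\bar\lambda\tau$ and $u_1\le\bar\lambda$. The bound on $1-\eta$ follows from $u_1\le Q/\tau$ and (3).

Fix $t$, and let $t_0$ be the last time in $[0,t]$ at which the buffer is empty. The time spent outside coverage during $[u,t]$ is

$$O(u)=(1-R)(t-u)+X_t-X_u.$$

On $(t_0,t]$ the backlog obeys a linear differential equation. Solving it gives

$$Q_t\le\int_{t_0}^t\big(x(Z_u)+\delta\big)e^{-O(u)/\tau}\,du.$$

Write $P_T$ and $E_T$ for probability and expectation over $T$ alone. The weight $e^{-O(u)/\tau}$ equals $P_T\{O(u)\le(1-R)T/2\}$. The times $u\in[t_0,t]$ that satisfy this inequality form an interval $[u^*,t]$. Therefore

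$$Q_t\le E_T\big[X_t-X_{u^*}+\delta(t-u^*)\big].$$

If the bracket is positive, then $(1-R)T/2\ge O(u^*)\ge(1-R-\delta)(t-u^*)$, and so $t-u^*\le T$. In all cases, the bracket is at most

$$\delta T+\sup_{(t-T)^+\le u\le t}|X_t-X_u|.$$

Taking expectations and using the stationarity of the increments of $X$ completes the proof. ∎

*Proof of Theorem 1(a).* We may assume $D<\infty$ and $\varepsilon\le1/16$. Put $\bar D=D+1$, $s=\varepsilon/\bar D$ and $y=\gamma\bar D+\varepsilon$. By Lemma 3, $E|X_T|\le6\bar D$.

Apply Proposition 1 with $a=6\bar D$. Here $n=y/\varepsilon$ and $\ell/a=1/(6y)$. Hence, for a constant $C_1$ that depends only on $R$,

$$\frac y\varepsilon\log\Big(1+\frac1y\Big)\le C_1\bar D.\tag{13}$$

The function $y\log(1+1/y)$ is increasing and $y\ge\varepsilon$, so

$$\bar D\ge C_1^{-1}\log(1/\varepsilon).\tag{14}$$

In particular, $D\ge\bar D/2$ when $\varepsilon_0$ is small. This settles the case $\gamma=0$.

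Let $\gamma>0$ and $w=C_1\varepsilon/\gamma$. Since $y\ge\gamma\bar D$, (13) gives $\log(1+1/y)\le w$. Thus $y\ge1/(e^w-1)\ge e^{-w}/w$, which is the same as

$$\bar D+\frac\varepsilon\gamma\ge\frac{e^{-w}}{C_1\varepsilon}.$$

If $\varepsilon/\gamma\le\bar D$, this gives $\bar D\ge e^{-w}/(2C_1\varepsilon)$. Otherwise (14) gives $w\ge\log(1/\varepsilon)$, and then $e^{-w}/\varepsilon\le1\le\bar D$. In both cases $\bar D\ge ce^{-w}/\varepsilon$. Since $w$ is a constant multiple of $\varepsilon m$, this and (14) prove (a). ∎

*Proof of Theorem 1(b).* For $0<\delta\le\min(1/16,(1-R)/2)$, choose

$$a=4\log\frac1\delta+\frac{e^{-\delta/(4\gamma)}}\delta,\qquad s=\frac\delta a,\qquad\tau=\frac{1-R}{2s},\tag{15}$$

where $\delta/\gamma=\infty$ if $\gamma=0$. Then $a\ge1$, $s\le1/16$ and

$$\delta\ell=\frac1{\gamma/\delta+1/a}\ge\frac12\min\Big(\frac\delta\gamma,a\Big).$$

Using $w/(e^w-1)\le e^{-w/2}$, we get

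$$\frac\ell{e^{\delta\ell}-1}\le\frac{e^{-\delta\ell/2}}\delta\le\frac{\max\big(e^{-\delta/(4\gamma)},e^{-a/4}\big)}\delta\le a.$$

It follows that $n\log(1+\ell/a)\le n\delta\ell=\delta/s=a$.

Proposition 2 and Lemma 4 with $\bar\lambda=\lambda$ now give $u_1\le\lambda\le\mu_1$ and $E[Q_t]\le Ca$. Since $\lambda\ge R/2$, we have $D\le Ca$ and $1-\eta\le D/\tau\le C_2\delta$, where $C_2\ge1$ depends only on $R$. Taking $\delta=\varepsilon/C_2$ in (15) proves (b). ∎

## IV. Performance Evaluations

### A. The Effect of Mobility

Let $D^*$ be the infimum of the mean delay at efficiency at least $1-\varepsilon$, under the assumptions of Theorem 1(b). With $c$ and $C$ as in that theorem, we have the following regimes.

| Hotspots per straight run | Least mean delay |
|---|---|
| $1\le m\le1/\varepsilon$ | $D^*=\Theta\big(1/(f\varepsilon)\big)$ |
| $1\le m\le\log(1/\varepsilon)/(2C\varepsilon)$ | $D^*\ge c/(f\sqrt\varepsilon)$ |
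| $m\ge\log(1/\varepsilon)/(c\varepsilon)$ | $D^*=\Theta\big(\log(1/\varepsilon)/f\big)$ |

The first row extends the order of the mobility term in (1) to a lower bound for every planar deployment. The other two rows place the change from polynomial to logarithmic delay at $m$ of order $\varepsilon^{-1}\log(1/\varepsilon)$.

If a user travels the same random routes faster, then $m$ is unchanged and $D^*$ falls like $1/v$, as the mobility term of [1] does. If instead the turning rate $\gamma$ is fixed, then $m$ grows with $v$. The second term of $\Psi$ then falls exponentially in the speed.

The logarithm is a cost of serving all directions, and it concerns the mean over directions. On the lattice, $\Omega(\theta)$ is finite for almost every $\theta$. Almost every user who never turns therefore has a bounded backlog with Wi-Fi alone. Theorem 1(a) shows that no deployment keeps the average delay bounded as $\varepsilon\to0$.

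### B. Random Deployments

Long straight runs do not change the order $1/(f\varepsilon)$ of the lower bound if the hotspots are placed at random.

**Proposition 3.** *Let the hotspots be equal discs centered on a homogeneous Poisson process, with available ratio $R$ and exactly $f$ losses of Wi-Fi per second on average. For small $\varepsilon$, the loads of Theorem 1 and any $m$, every strategy with $\eta\ge1-\varepsilon$ has $D\ge c/(f\varepsilon)$.*

*Proof.* With disc radius $r$ and intensity $\nu$, we have $1-R=e^{-\nu\pi r^2}$ and $f=2r\nu v(1-R)$. So $r$ depends only on $R$ in the units of Section III.

Condition on the route up to a time $t\ge1$. Cut the plane into unit squares, and let $L_j$ be the time spent in square $j$. The route meets at most $Ct$ squares, so $\Lambda=\sum_jL_j^2\ge ct$.

The covariance of $x$ is isotropic and nonnegative. By (4), it is at least $c$ within a square. Hence $E[X_t^2\mid Z]\ge c\Lambda$.

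The contribution of square $j$ to $X_t$ is centered and bounded by $L_j$. It is independent of the family of contributions of the squares at distance more than $2r$. Expanding the fourth power therefore gives $E[X_t^4\mid Z]\le C\Lambda^2$.

Hölder's inequality gives $E|W|\ge(EW^2)^{3/2}/(EW^4)^{1/2}$ for any nonzero variable $W$ with a finite fourth moment. Applying it conditionally on the route, we get $E|X_t|\ge c\sqrt t$. Lemma 3 with $\sqrt t=c/(8\varepsilon)$ completes the proof. ∎

### C. Poisson File Arrivals

Finally, we take the traffic of [1]. Files arrive as a Poisson process of rate $\lambda$ and have independent exponential sizes of mean one.

**Corollary 1.** *For this traffic, let $\lambda=R\mu_2$, $\mu_1\ge2\lambda$ and $m\ge1$. For small $\varepsilon$, the least mean delay $D^*$ at efficiency at least $1-\varepsilon$, over all $(R,f)$-deployments, satisfies*

$$c\left[\frac1{\lambda\varepsilon}+\frac{\Psi_C(\varepsilon,m)}f\right]\le D^*\le C\left[\frac1{\lambda\varepsilon}+\frac{\Psi_c(\varepsilon,m)}f\right].$$

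*The upper bound is attained on the square lattice by a causal strategy with $u_1\le\mu_1$ and no concurrent transmission.*

*Proof.* Theorem 1(a) gives the second term of the lower bound. For the first term, apply Jensen's inequality in (12) to the Wi-Fi capacity instead of the traffic. With data measured in files,

$$\lambda D+\lambda\varepsilon t\ge E(A_t-\lambda t)^+\ge c\sqrt{\lambda t}\qquad\text{for }\lambda t\ge1.$$

The last step is the Hölder bound above, since $A_t$ has variance $2\lambda t$ and fourth central moment $24\lambda t+12(\lambda t)^2$. Taking $\sqrt{\lambda t}=c/(2\varepsilon)$ gives $\lambda D\ge c^2/(4\varepsilon)$.

For the upper bound, pass the traffic through a virtual queue that is drained at rate $(1+\delta)\lambda$, with $\delta$ as in the proof of Theorem 1(b). This is an *M/M/1* queue whose mean content is at most $1/\delta$ files. It adds at most $1/(\lambda\delta)$ to the delay. Its output rate is at most $2\lambda\le\mu_1$, and at most $R+\delta$ in the units of Section III. Lemma 4 and the proof of Theorem 1(b) therefore apply to this output. ∎

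Comparing Corollary 1 with (1) shows what planning can achieve. The traffic term keeps its order in every deployment. The channel term of (1) is the larger one when many files arrive per hotspot contact. It can be reduced from order $1/(f\varepsilon)$ to order $\log(1/\varepsilon)/f$ when the straight runs are long enough.

## V. Conclusion

We have determined the order of the best tradeoff between mean delay and offloading efficiency over all stationary planar deployments, for isotropic users near the critical load. A square lattice with a proportional rule is optimal up to constants, including the constant in the exponent. Maps, prediction and concurrent transmission can improve only these constants. Speed sets the time scale of the channel-induced delay, while the length of the straight runs decides whether that delay is polynomial or logarithmic in $1/\varepsilon$.

We have not found the sharp constants or their behavior as $R\to0$. The optimal tradeoff also remains open when the cellular share must be much smaller than the spare Wi-Fi capacity.
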